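\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\,{\rm d}}
\newcommand{\Supp}{{\rm Supp}}

\title[Grand-canonical optimal plans for Riesz costs]{The Support of Grand-Canonical Optimal Plans for Riesz Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We estimate how far apart the particle numbers in a grand-canonical optimal plan can be, for the Riesz cost $|x-y|^{-s}$ and a mean particle number $N$. In the plane the largest spread is of exact order $N^{s/2}$, for all $1\leq s<2$. In every dimension $d\geq2$ it is $o(N)$ for $s<2$ and of order $N$ for $s>2$.
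\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Multi-marginal optimal transport with a repulsive cost describes the strong interaction limit of Density Functional Theory~\cite{BDG,CFK}. In the grand-canonical version, studied by Di Marino, Lewin and Nenna~\cite{DLN}, the number of particles is random and only the mean density is prescribed. For a finite measure $\rho\geq0$ on $\R^d$, the problem is
\begin{equation}\label{eq:GC}
\cC(\rho):=\inf\bigg\{\sum_{n\geq0}\int c_n\rd\bP_n\ :\ \sum_{n\geq0}\bP_n(\R^{dn})=1,\ \ \sum_{n\geq1}n\,\bP_n(\cdot\times\R^{d(n-1)})=\rho\bigg\},
\end{equation}
where $\bP_n$ is a symmetric non-negative measure on $(\R^d)^n$. This paper deals with the Riesz costs
$$c_0=c_1=0,\qquad c_n(x_1,\dots,x_n)=\sum_{i<j}|x_i-x_j|^{-s},\qquad s>0.$$
The \emph{support} of a plan is $\Supp(\bP)=\{n:\bP_n\neq0\}$, and its \emph{length} is $\max\Supp(\bP)-\min\Supp(\bP)$. We call $\cL_{s,d}(N)$ the largest length for a minimizer of~\eqref{eq:GC}, over all $\rho$ with $\rho(\R^d)\leq N$ and $\cC(\rho)<\infty$. This number tells how many of the $\bP_n$ may have to be kept when solving~\eqref{eq:GC}.

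For the Coulomb cost $s=1$, it is shown in~\cite[Thm.~3.15]{DLN} and its proof that any two elements $K,K'$ of the support of a minimizer satisfy
\begin{equation}\label{eq:DLN}
|K-K'|\leq (K+K')^{1/2}.
\end{equation}
An example of length $N^{\log2/\log6}$ is given in~\cite[Thm.~3.16]{DLN}. For $s\neq1$ and $d\geq2$, the only estimate in~\cite{DLN} depending on the mass alone is the linear one, $\cL_{s,d}(N)\leq C_sN$. We are not aware of a later improvement. Supports of length at least two are related to the non-convexity of the energy in the particle number, for which there are examples by Lieb~\cite{Lieb83} for hard spheres, by Ayers~\cite{Ayers} for $s>\log_34$, and in~\cite{DLN2} for $s=1$. Csirik~\cite{Csirik} has recently obtained a quantum version of~\eqref{eq:DLN}, as well as density-dependent bounds for Riesz costs.

Our main result extends~\eqref{eq:DLN} to all $s\geq1$ in the plane, in the form
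\begin{equation}\label{eq:main}
\boxed{|K-K'|\leq(K+K')^{s/2},}
\end{equation}
and shows that the exponent is optimal for $1\leq s\leq2$. We also prove that $s=2$ is the threshold for linear growth in every dimension $d\geq2$. Altogether, as $N\to\infty$,
\begin{align*}
\cL_{s,2}(N)&\asymp N^{s/2}&&\text{for }1\leq s<2,\\
\cL_{s,d}(N)&=o(N)&&\text{for }0<s<2\text{ and all }d,\\
\cL_{s,d}(N)&\asymp N&&\text{for }s>2\text{ and all }d\geq2,\\
\textstyle\sup_d\cL_{s,d}(N)&\asymp N^{1/2}&&\text{for }0<s\leq1.
\end{align*}
For densities on connected subsets of $\Z^d$ and $s>1$, we find the exact order in terms of the number of sites in all dimensions $d\geq2$, including a logarithmic correction at $s=2$. We do not determine the order of $\cL_{s,d}$ for $1<s<2$ and $d\geq3$, nor for $s<1$ at fixed $d\geq2$. At $s=2$ our bounds on $\cL_{s,d}$ differ by a factor $\sqrt{\log N}$.

The proof of~\eqref{eq:DLN} exchanges particles across a random hyperplane, following~\cite{FKN,FNV}. The probability of separating two points is proportional to their distance, which cancels the Coulomb cost. For $s>1$ the singular kernel $|x-y|^{1-s}$ remains, and there is no control on the distances between the particles. Our idea is to deform the plane before cutting it, by a quasiconformal map adapted to the configuration, so that the remaining kernel is positive definite with an explicit diagonal.

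In Section~\ref{sec:charges} we restate the question in terms of systems of charges. Section~\ref{sec:plane} contains the proof of~\eqref{eq:main}, and Section~\ref{sec:chain} the examples with a long support. Higher dimensions are treated in Section~\ref{sec:higher}.

\section{Support and bound systems of charges}\label{sec:charges}

We use two facts from~\cite{DLN}, valid for all $s>0$ when $\cC(\rho)<\infty$.
\begin{itemize}
\item Minimizers exist, and their support lies in $[0,C_s\max(1,\rho(\R^d))]$ \cite[Thms.~2.13 and~3.9, Lem.~3.6]{DLN}.
\item Minimizers are \emph{$\mathbf c$-monotone}~\cite[Lem.~3.5]{DLN}. That is, if $K,K'\in\Supp(\bP)$, then for $\bP_K\otimes\bP_{K'}$-almost every $(X,Y)$, no redistribution of the $K+K'$ points into two groups has a total cost below $c_K(X)+c_{K'}(Y)$.
\end{itemize}
As in~\cite[Sec.~3.3]{DLN}, we view the points of $X$ and $Y$ as charges of opposite signs. For a signed measure $\nu$, we denote by $\|\nu\|$ its total variation and set
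$$W_\nu(S):=\iint_{S\times S^c}\frac{{\rm d}\nu(x)\rd\nu(y)}{|x-y|^s}.$$

\begin{definition}[Bound systems]
Let $\nu=\sum_{i=1}^nq_i\delta_{x_i}$, with distinct points $x_i\in\R^d$ and non-zero real charges $q_i$. We call $\nu$ \emph{bound} if $W_\nu(S)\leq0$ for all $S$. It is \emph{strictly bound} if the inequality is strict whenever $S$ contains some but not all of the $x_i$. Its \emph{total charge} is $Q=\sum_iq_i$.
\end{definition}

\begin{lemma}[Minimizers and bound systems]\label{lem:reduction}
$(i)$ If $K,K'$ are in the support of a minimizer for $\cC(\rho)<\infty$, there is a bound system of at most $K+K'$ charges $\pm1$, located in the support of $\rho$, with $Q=K-K'$.

$(ii)$ If $\nu$ is a strictly bound system of $n$ charges $\pm1$, then $\cC(|\nu|/2)$ has a unique minimizer, and its support is $\{(n-Q)/2,(n+Q)/2\}$.
\end{lemma}

Part $(ii)$ is the half-filling argument of~\cite[Sec.~3.4]{DLN}.

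\begin{proof}
For distinct points $x_i$ and $\tau\in\{\pm1\}^n$, let
$$H(\tau):=\sum_{i<j}\tau_i\tau_j|x_i-x_j|^{-s}.$$
The groups $\{\tau_i=1\}$ and $\{\tau_i=-1\}$ have the total cost $(H(1,\dots,1)+H(\tau))/2$. If $\tau$ is obtained from $q\in\{\pm1\}^n$ by reversing the signs in $S$, then
\begin{equation}\label{eq:flip}
H(\tau)-H(q)=-2W_\nu(S).
\end{equation}

For $(i)$, take a $\mathbf c$-monotone pair $(X,Y)$ of finite cost, with points in the support of $\rho$. Neither $X$ nor $Y$ has a repeated point. Put the charge $+1$ on $X\setminus Y$ and $-1$ on $Y\setminus X$. Consider the redistributions which leave one copy of each common point in each group. The terms involving common points do not change, so this system is bound by~\eqref{eq:flip}.

For $(ii)$, a plan of finite cost and density $|\nu|/2$ is the law of a random subset $\{x_i:\tau_i=1\}$ with $\mathbb E\tau_i=0$ for all $i$. Its cost is $(H(1,\dots,1)+\mathbb EH(\tau))/4$. By~\eqref{eq:flip}, this is minimal exactly when $\tau=\pm q$, each with probability $1/2$.
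\end{proof}

The sets $S$ may be chosen in any other copy of the configuration. This gives the following family of inequalities.

\begin{lemma}[Averaging over cuts]\label{lem:cuts}
For a bound system, any points $y_1,\dots,y_n\in\R^d$ and any $0<a\leq1$, we have
$$\sum_{i\neq j}q_iq_j\frac{|y_i-y_j|^a}{|x_i-x_j|^s}\leq0.$$
\end{lemma}

\begin{proof}
We can write $|y-y'|^a=\int|\mathbf 1_A(y)-\mathbf 1_A(y')|\rd\pi(A)$ with $\pi\geq0$. For $a=1$, $\pi$ is a multiple of the invariant measure on half-spaces. For $a<1$ it is a multiple of the measure $t^{a-d-1}{\rm d}t\rd z$ on the balls $B(z,t)$, by scaling. The sum then equals $2\int W_\nu(\{x_i:y_i\in A\})\rd\pi(A)$.
\end{proof}

The choice $y_i=x_i$ and $a=s=1$ gives~\eqref{eq:DLN}.

\section{The 2D problem}\label{sec:plane}

\subsection{An optimal estimate on the support}

\begin{theorem}[Support for Riesz costs in the plane]\label{thm:plane}
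Let $d=2$ and $s\geq1$. Every bound system satisfies
\begin{equation}\label{eq:lp}
\bigg|\sum_iq_i\bigg|^{2/s}\leq\sum_i|q_i|^{2/s}.
\end{equation}
Consequently, if $\bP$ is a minimizer for $\cC(\rho)<\infty$, then
$$|K-K'|\leq(K+K')^{s/2}\qquad\text{for all }K,K'\in\Supp(\bP).$$
For $1\leq s<2$ there is $c_s>0$ such that, as $N\to\infty$,
\begin{equation}\label{eq:two_sided}
c_sN^{s/2}\leq\cL_{s,2}(N)\leq(1+o(1))(2N)^{s/2}.
\end{equation}
\end{theorem}

No regularity or decay is required of $\rho$. The upper bounds rest on the following geometric statement, proved in the next subsection.

\begin{lemma}[Deformation of a planar configuration]\label{lem:deform}
Let $s\geq1$, let $x_1,\dots,x_n\in\R^2$ be distinct, and let $w_i>0$ with $\sum_iw_i=1$. There are $y_1,\dots,y_n\in\R^2$ such that, for all $q\in\R^n$,
\begin{equation}\label{eq:deform}
\bigg(\sum_iq_i\bigg)^2\leq\sum_iw_i^{1-s}q_i^2+\sum_{i\neq j}q_iq_j\frac{|y_i-y_j|}{|x_i-x_j|^s}.
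\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Take $w_i=|q_i|^{2/s}/\sum_j|q_j|^{2/s}$. The first sum on the right of~\eqref{eq:deform} equals $(\sum_i|q_i|^{2/s})^s$. The second is non-positive by Lemma~\ref{lem:cuts}. This proves~\eqref{eq:lp}, and the bound on $K-K'$ follows from Lemma~\ref{lem:reduction}.

If $\rho(\R^2)\leq N$, the smallest element of the support is at most $N$. Hence the length $\ell$ satisfies $\ell\leq(2N+\ell)^{s/2}$. For $s<2$ this gives first $\ell=o(N)$ and then the upper bound in~\eqref{eq:two_sided}. The lower bound is part of Theorem~\ref{thm:chain} below.
\end{proof}

\subsection{Construction of the deformation}

We use the ball construction introduced by Jerrard~\cite{Jerrard} and Sandier~\cite{Sandier} for Ginzburg--Landau vortices. On each annulus that it sweeps we apply a radial stretching. Maps built from nested radial stretchings are classical in quasiconformal theory, see for instance~\cite{Astala}, and so is the quasi-invariance of the Dirichlet integral used in Step~3.

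\begin{proof}[Proof of Lemma~\ref{lem:deform}]
\emph{Step 1: Growing discs.} To a pair $(c,w)\in\R^2\times(0,1]$ we attach, at time $t$, the disc $D(c,wt)$ of center $c$ and radius $wt$. Start with $\cF_0=\{(x_i,w_i)\}$. If $\cF_{k-1}$ has at least two elements, let $t_k$ be the first time at which two of its closed discs meet. At this time, replace two pairs $(c,w)$, $(c',w')$ whose closed discs meet by
$$\Big(\frac{wc+w'c'}{w+w'},\,w+w'\Big).$$
The new disc contains the two old ones, because $|c-c'|\leq(w+w')t_k$. Repeat until the closed discs at time $t_k$ are disjoint, and call the resulting family $\cF_k$.

We obtain $0<t_1<\dots<t_m$ and $\cF_m=\{(c_*,1)\}$, and we set $t_{m+1}=\infty$. The open discs of $\cF_k$ are disjoint up to time $t_{k+1}$. At time $t_k$, every disc of $\cF_{k-1}$ is contained in a disc of $\cF_k$.

\medskip

\emph{Step 2: The map.} Let
$$R_{c,w}(z):=\Big(\frac{|z-c|}{w}\Big)^{s-1}(z-c).$$
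This map and the similarity $z\mapsto t^{s-1}(z-c)$ are homeomorphisms from $D(c,wt)$ onto the same disc, and they agree on its boundary.

We construct homeomorphisms $\varphi_m,\dots,\varphi_0$ of $\R^2$ such that $\varphi_k-R_{c,w}$ is constant on $D(c,wt_{k+1})$ for each $(c,w)\in\cF_k$. Take $\varphi_m=R_{c_*,1}$. To pass from $\varphi_k$ to $\varphi_{k-1}$, first replace $R_{c,w}$ by $t_k^{s-1}(z-c)$ on $D(c,wt_k)$, for each $(c,w)\in\cF_k$. On each disc $D(c',w't_k)$ with $(c',w')\in\cF_{k-1}$, the map is now $t_k^{s-1}(z-c')$ plus a constant. There we replace $t_k^{s-1}(z-c')$ by $R_{c',w'}$. Both operations preserve the property of being a locally Lipschitz homeomorphism.

Let $\varphi=\varphi_0$ and $y_i=\varphi(x_i)$. The $y_i$ are distinct, and
\begin{equation}\label{eq:asymp}
\begin{aligned}
|\varphi(z)-y_i|&=w_i^{1-s}|z-x_i|^s&&\text{near }x_i,\\
|\varphi(z)|&=|z-c_*|^s&&\text{near infinity.}
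\end{aligned}
\end{equation}
Outside finitely many circles and points, the singular values of $D\varphi$ have the ratio $1$ or $s$. Therefore the operator norm satisfies
\begin{equation}\label{eq:qc}
\|D\varphi\|^2\leq s\det D\varphi\qquad\text{almost everywhere.}
\end{equation}

\medskip

\emph{Step 3: Comparison of logarithmic energies.} We claim that the matrix
$$A_{ii}=\log w_i^{1-s},\qquad A_{ij}=\log\frac{|y_i-y_j|}{|x_i-x_j|^s}\quad(i\neq j)$$
is positive semi-definite. Fix $q\in\R^n$ with sum $Q$, and set
$$a=\sum_{i\neq j}q_iq_j\log|x_i-x_j|,\qquad b=\sum_iq_i^2\log w_i^{1-s}+\sum_{i\neq j}q_iq_j\log|y_i-y_j|.$$
Then $\langle q,Aq\rangle=b-sa$. Introduce
$$u(z)=\sum_iq_i\log|z-x_i|,\qquad v(z)=\sum_iq_i\log|z-y_i|.$$
For small $\eps$, let $\Omega=D(c_*,1/\eps)\setminus\bigcup_i\overline{D(x_i,\eps)}$ and $T=(Q^2+\sum_iq_i^2)\log(1/\eps)$. By~\eqref{eq:asymp},
$$\varphi(\Omega)=D(0,\eps^{-s})\setminus\bigcup_i\overline{D(y_i,w_i^{1-s}\eps^s)}.$$
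As $\eps\to0$, the function $v\circ\varphi$ equals $sQ\log(1/\eps)+o(1)$ on the outer boundary of $\Omega$. On the circle around $x_i$ it equals
$$q_i\log(w_i^{1-s}\eps^s)+\sum_{j\neq i}q_j\log|y_i-y_j|+o(1).$$
The fluxes of $\nabla u$ out of $\Omega$ through these circles are $2\pi Q$ and $-2\pi q_i$, and $\int_{\partial\Omega}|\nabla u|$ stays bounded. The same holds for $\nabla v$ on $\varphi(\Omega)$. Since $u$ and $v$ are harmonic in these domains, Green's formula gives
\begin{align*}
\frac1{2\pi}\int_\Omega\nabla u\cdot\nabla(v\circ\varphi)&=sT-b+o(1),\\
\frac1{2\pi}\int_{\varphi(\Omega)}|\nabla v|^2&=sT-b+o(1),
\end{align*}
and in the same way $\frac1{2\pi}\int_\Omega|\nabla u|^2=T-a+o(1)$. By~\eqref{eq:qc} and a change of variables, $\int_\Omega|\nabla(v\circ\varphi)|^2\leq s\int_{\varphi(\Omega)}|\nabla v|^2$. Hence
\begin{align*}
0&\leq\frac1{2\pi}\int_\Omega|\nabla(v\circ\varphi)-s\nabla u|^2\\
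&\leq s(sT-b)-2s(sT-b)+s^2(T-a)+o(1)=s(b-sa)+o(1).
\end{align*}
The divergent term $T$ has cancelled, and the claim follows.

\medskip

\emph{Step 4: Exponentiation.} By Schur's product theorem, all entrywise powers of $A$ are positive semi-definite. Thus
$$\sum_{i,j}q_iq_je^{A_{ij}}=Q^2+\sum_{k\geq1}\frac1{k!}\sum_{i,j}q_iq_j(A_{ij})^k\geq Q^2,$$
which is~\eqref{eq:deform}.
\end{proof}

\section{Optimal plans with a long support}\label{sec:chain}

We now turn to lower bounds. They involve the function
$$F_s(N):=\begin{cases}N^{s/2}&\text{for }0<s<2,\\ N/\sqrt{\log N}&\text{for }s=2,\\ N&\text{for }s>2.\end{cases}$$

\begin{theorem}[Length of the support for Riesz costs]\label{thm:chain}
Let $s>0$. For every integer $Q\geq1$ there is a strictly bound system of charges $\pm1$ with total charge $Q$, contained in a connected subset of $\Z^2$ with at most
\begin{equation}\label{eq:sites}
C_s\,Q\bigg(\sum_{l=1}^Ql^{1-s}\bigg)^{1/s}
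\end{equation}
sites. In particular, $\cL_{s,d}(N)\geq c_sF_s(N)$ for $d\geq2$ and $N$ large.
\end{theorem}

For $s>2$ this shows that the linear bound of~\cite{DLN} has the optimal order. The example is a neutral alternating chain, with $Q$ positive charges placed along one side of it. Each of them is held by the nearest negative site. Reversing part of the chain has a fixed cost, which beats the repulsion between the extra charges if they are sparse enough. The proof is a Peierls-type estimate. The optimality of the alternating chain for a convex interaction is classical, see~\cite{Hubbard}.

\begin{proof}
Let $h\geq1$ be an integer, $L\geq2$ an even integer and $m=(Q+1)L$. Put the charge $\sigma_j=(-1)^{j+1}$ at $(j,0)$ for $1\leq j\leq m$, and the charge $+1$ at $(kL,h)$ for $1\leq k\leq Q$. The total charge is $Q$. Define
\begin{align*}
g(t)&=(t^2+h^2)^{-s/2},&\gamma&=\sum_{j\in\Z}(-1)^jg(j),\\
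\Delta_l&=(l-1)^{-s}-2l^{-s}+(l+1)^{-s},&\Theta&=L^{-s}\sum_{l=1}^Ql^{1-s}.
\end{align*}
We have $\Delta_l>0$ for $l\geq2$ by convexity. Moreover
$$\gamma=\frac1{\Gamma(s/2)}\int_0^\infty t^{s/2-1}e^{-th^2}\sum_{j\in\Z}(-1)^je^{-tj^2}\rd t>0.$$
Here the interchange is allowed because the partial sums are uniformly bounded, and the inner sum equals $\sqrt{\pi/t}\sum_{l\in\Z}e^{-\pi^2(l+1/2)^2/t}$ by Poisson summation. We first fix $h$, and then take the smallest $L$, such that
\begin{equation}\label{eq:choice}
4h^{-s}\leq\Delta_2,\qquad\Theta<\min(\Delta_2/6,\gamma/4).
\end{equation}
Adding vertical segments gives a connected set of $m+Qh$ sites, which is at most~\eqref{eq:sites}.

Multiply the charges of the chain by signs $\eps_j$, and the extra charges by signs $\eta_k$. Call $j$ a \emph{wall} if $\eps_j\neq\eps_{j+1}$, and call $k$ a \emph{defect} if $\eta_k\neq\eps_{kL}$. Let $n_w$ and $n_d$ be their numbers. By~\eqref{eq:flip}, we have to show that $H$ strictly increases unless $n_w=n_d=0$. Its variation has three parts.

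\medskip

\emph{The chain.} Two summations by parts give $j^{-s}=\sum_{l\geq2}\Delta_l(l-j)_+$ for $j\geq1$. The number of intervals $I$ of $l$ consecutive integers containing $i$ and $j$ is $(l-|i-j|)_+$. So the variation inside the chain is
$$\frac12\sum_{l\geq2}\Delta_l\sum_{|I|=l}\bigg[\Big(\sum_{j\in I\cap[1,m]}\eps_j\sigma_j\Big)^2-\Big(\sum_{j\in I\cap[1,m]}\sigma_j\Big)^2\bigg]\geq2\Delta_2n_w.$$
Indeed, each bracket is non-negative by parity, and each wall gives a bracket equal to $4$ for $l=2$.

\medskip

\emph{The chain and the extra charges.} Let $\Phi_k=\sum_{j=1}^m\sigma_jg(j-kL)$. Estimating two alternating tails, we find $\Phi_k\leq-\gamma+2L^{-s}\leq-\gamma/2$. The variation for the $k$th charge is
$$(\eta_k\eps_{kL}-1)\Phi_k+\eta_k\sum_{j=1}^m(\eps_j-\eps_{kL})\sigma_jg(j-kL).$$
The first term is at least $\gamma$ for a defect, and zero otherwise. In the second, write $\eps_j-\eps_{kL}$ as a sum of jumps $\pm2$ over the walls between $kL$ and $j$. A wall $i$ then contributes twice an alternating tail, hence at most $2g(i+\frac12-kL)$ in absolute value. Since $\sum_{k=1}^Qg(t-kL)\leq2h^{-s}+2\Theta$ for all $t$, the sum over $k$ of the variations is at least
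$$\gamma n_d-(4h^{-s}+4\Theta)n_w.$$

\medskip

\emph{The extra charges.} If $\eta_k\neq\eta_{k'}$, then $k$ or $k'$ is a defect, or there is a wall between $kL$ and $k'L$. Among the pairs with $k'-k=l$, at most two contain a given defect, and at most $l$ are separated by a given wall. So this part is at least $-4\Theta n_d-2\Theta n_w$.

\medskip

In total, $H$ increases by at least
$$(2\Delta_2-4h^{-s}-6\Theta)n_w+(\gamma-4\Theta)n_d.$$
Both coefficients are positive by~\eqref{eq:choice}, so the system is strictly bound. Finally,~\eqref{eq:sites} is of order $Q^{2/s}$, $Q\sqrt{\log Q}$ and $Q$ for $s<2$, $s=2$ and $s>2$ respectively. Lemma~\ref{lem:reduction}$(ii)$ gives the bound on $\cL_{s,d}$.
\end{proof}

\begin{remark}[Smooth densities]
The lower bound also holds among smooth densities. Let $\rho=|\nu|/2$ be as above and $\rho_\eps=\rho*\chi_\eps$, with $\chi_\eps$ a compactly supported mollifier. Averaging translates of the minimizer shows that $\cC(\rho_\eps)\leq\cC(\rho)$. The minimizers for $\rho_\eps$ have a bounded number of particles in a fixed compact set. By lower semi-continuity, they converge to the unique minimizer for $\rho$. Their supports therefore contain $(n\pm Q)/2$ for small $\eps$.
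\end{remark}

\section{Higher dimensions}\label{sec:higher}

The proof of Lemma~\ref{lem:deform} uses the conformal invariance of the Dirichlet integral, which is special to the plane. The three results of this section hold in any dimension.

\subsection{Long-range costs}

\begin{theorem}[Support for $s\leq1$]\label{thm:small_s}
For $0<s\leq1$, the inequality~\eqref{eq:DLN} holds in all dimensions. Moreover $\sup_d\cL_{s,d}(N)\geq c_s\sqrt N$ for $N$ large.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:cuts} with $y_i=x_i$ and $a=s$ gives $Q^2\leq\sum_iq_i^2$, hence~\eqref{eq:DLN}.

Next take integers with $0<K-K'<\frac s2\sqrt{K'}$ and let $\theta=K/K'\leq2$. Place $K$ charges $+1$ and $K'$ charges $-1$ at the vertices of two regular simplices with edges $\theta^{1/s}$ and $\theta^{-1/s}$, centered at the origin in orthogonal subspaces. Opposite charges are all at the same distance $r$, and
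$$r^2\leq\Big(1-\frac1K\Big)\cosh\Big(\frac{2\log\theta}s\Big)\leq\exp\Big(-\frac1K+\frac{2(\theta-1)^2}{s^2}\Big)<1.$$
If $S$ contains the fractions $\xi$ and $\eta$ of the two simplices, then
$$\frac{W_\nu(S)}{KK'}=-(\xi-\eta)^2-(r^{-s}-1)\big(\xi(1-\eta)+\eta(1-\xi)\big).$$
The system is thus strictly bound, and Lemma~\ref{lem:reduction}$(ii)$ applies.
\end{proof}

\subsection{Densities on a lattice}

\begin{theorem}[Support on connected lattice sets]\label{thm:lattice}
Let $s>1$, and let $\rho$ be supported in a connected set $\Lambda\subset\Z^d$ with $V\geq2$ sites. If $\cC(\rho)<\infty$, the support of any minimizer has length at most $C_{s,d}F_s(V)$.
\end{theorem}

By Theorem~\ref{thm:chain}, this order is optimal for all $s>1$ and $d\geq2$.

\begin{proof}
Let $\nu$ be a bound system of charges $\pm1$ in $\Lambda$. By scaling,
$$\int_0^\infty t^{-s-d}|B(x,t)\cap B(y,t)|\rd t=C|x-y|^{1-s}.$$
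For distinct sites the integrand vanishes when $t<1/2$. Lemma~\ref{lem:cuts} with $y_i=x_i$ and $a=1$ gives, after adding the diagonal terms,
$$\int_{1/2}^\infty t^{-s-d}\int_{\R^d}\nu(B(z,t))^2\rd z\rd t\leq CV.$$
The set $\Lambda$ is covered by a lattice path of length $2V$, so its $t$-neighborhood has volume at most $CVt^{d-1}$ for $1/2\leq t\leq V$. Also $\int\nu(B(z,t))\rd z=Q|B(0,t)|$. By the Cauchy--Schwarz inequality, the inner integral is at least $cQ^2t^{d+1}/V$ for these $t$. Hence $Q^2\int_{1/2}^Vt^{1-s}\rd t\leq CV^2$, and we conclude with Lemma~\ref{lem:reduction}$(i)$.
\end{proof}

\subsection{General densities}

\begin{theorem}[Sublinear support for $s<2$]\label{thm:sublinear}
For all $d\geq1$ and $0<s<2$, we have $\cL_{s,d}(N)/N\to0$ as $N\to\infty$.
\end{theorem}

In other words, the number of particles in an optimal plan is $(1+o(1))\rho(\R^d)$ almost surely as the mass grows, uniformly in the shape of $\rho$. By Theorem~\ref{thm:chain} this fails for $s>2$ and $d\geq2$.

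The proof is a concentration-compactness argument in the sense of~\cite{Lions}, and it needs two lemmas. From now on, balls are closed. The first lemma provides spheres across which the interaction is controlled.

\begin{lemma}[Good spheres]\label{lem:spheres}
Let $0<s<2$, let $\mu,\mu'\geq0$ be finite measures, $z\in\R^d$ and $\ell>0$. For all $t>0$ outside a set of measure at most $\ell$, and all $0<\eta\leq\infty$,
$$\iint_{\substack{|x-z|\leq t<|y-z|\\|x-y|\leq\eta}}\frac{{\rm d}\mu(x)\rd\mu'(y)}{|x-y|^s}\leq C_s\|\mu\|\,\|\mu'\|\,\ell^{-2}\min(\eta,\ell)^{2-s}.$$
\end{lemma}

\begin{proof}
Apply the Hardy--Littlewood maximal inequality to the images of $\mu,\mu'$ under $x\mapsto|x-z|$. For $t$ outside a set of measure at most $\ell$ and all $r>0$, the shell $\{||x-z|-t|\leq r\}$ carries a fraction at most $C\min(r/\ell,1)$ of each measure. The pairs in the integral with $|x-y|\leq r$ thus have mass at most $C\|\mu\|\|\mu'\|\min(r/\ell,1)^2$. Multiply by $r^{-s}$ and sum over dyadic $r\leq2\eta$.
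\end{proof}

In particular, for a finite signed measure $\nu$ and any $z$, the integral $W_\nu(B(z,t))$ converges absolutely for almost every $t$. We call $\nu$ \emph{weakly bound} if, for every $z$, it is non-positive for almost every $t$.

\begin{lemma}[The atoms control the charge]\label{lem:atoms}
If $0<s<2$ and $\nu$ is weakly bound, then $|\nu(\R^d)|\leq\sum_z|\nu(\{z\})|$.
\end{lemma}

\begin{proof}
Write $\nu=\sigma|\nu|=\nu_a+\nu_c$, with $\nu_a$ atomic and $\nu_c$ without atoms. We may assume $\nu_c\neq0$. Let $V=|\nu|*|\cdot|^{-s}$, and $\Phi=\nu*|\cdot|^{-s}$ where $V$ is finite.

\medskip

\emph{Step 1: We have $V<\infty$ and $\sigma\Phi\leq0$, $|\nu_c|$-almost everywhere.} By symmetry, consider the points $z$ of the support with $\sigma(z)=1$ which are not atoms. Set $r_j=4^{-j}$ and $m_j=|\nu|(B(z,r_j))$. By differentiation of measures~\cite[Ch.~2]{Mattila}, for almost every such $z$,
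\begin{equation}\label{eq:Lebesgue}
\nu_-(B(z,r))=o\big(|\nu|(B(z,r))\big)\qquad\text{as }r\to0,
\end{equation}
and $\liminf_jr_j^{-d}m_j>0$. The latter implies that $m_j\leq4^{d+1}m_{j+1}$ infinitely often.

We also have $m_{j-1}\geq\sqrt2\,m_j$ infinitely often, except for countably many $z$. Indeed, if two points of the support satisfy $2r_j<|z-z'|\leq8r_j$, then $m_{j-2}\geq2m_j$ at the one with the smaller $m_j$. So the points where the inequality fails for all $j\geq j_0$ form a discrete set.

Start from an index with the second property, and take the first index from there on with the first property. This gives infinitely many $j$ with
\begin{equation}\label{eq:scales}
m_j\leq4^{d+1}m_{j+1},\qquad m_{j-1}\geq\sqrt2\,m_j.
\end{equation}
We let $j\to\infty$ along these indices. Let $\Phi_j$ be the potential of the part of $\nu$ outside $B(z,r_j)$, and
$$V_j:=\int_{|y-z|>r_j}\frac{{\rm d}|\nu|(y)}{|y-z|^s}\geq c\,m_jr_j^{-s},$$
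where we used~\eqref{eq:scales}. Apply Lemma~\ref{lem:spheres} with $\ell=r_j/10$ to the restrictions of $\nu_+$ and $\nu_-$ to $B(z,r_j)$, in both orders. By~\eqref{eq:Lebesgue}, we find a ball $B=B(z,t)$ with $r_j/4<t<r_j/2$ and $W_\nu(B)\leq0$, whose interaction with $B(z,r_j)\setminus B$ is at least $-o(m_j^2r_j^{-s})$. Furthermore $\nu_+(B)\geq cm_j$, $\nu_-(B)=o(m_j)$ and $|\Phi_j|\leq2^sV_j$ on $B$. Therefore
$$0\geq W_\nu(B)\geq\nu_+(B)\inf_B\Phi_j-o(m_jV_j),$$
that is,
\begin{equation}\label{eq:inf}
\inf_B\Phi_j\leq o(V_j).
\end{equation}
Suppose $V(z)=\infty$, so that $V_j\to\infty$. By~\eqref{eq:Lebesgue}, the contribution of $\nu_-$ to $V_j$ is at most
$$s\int_{r_j}^\infty\nu_-(B(z,r))\,r^{-s-1}\rd r=o(V_j+m_jr_j^{-s})=o(V_j).$$
Then $\Phi_j\geq((2/3)^s-o(1))V_j$ on $B$, which contradicts~\eqref{eq:inf}. So $V(z)<\infty$. Dominated convergence in~\eqref{eq:inf} now gives $\Phi(z)\leq0$.

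\medskip

\emph{Step 2: Conclusion.} We divide by a potential, as in Lieb's bound on the ionization of molecules~\cite{Lieb84}. For $0<\eps<1$ set
$$\omega=|\nu_a|+\eps|\nu_c|,\qquad U=\omega*|\cdot|^{-s},\qquad\gamma=\nu_c/U,\qquad u=\gamma*|\cdot|^{-s}.$$
We have $\eps V\leq U\leq V$ and $\int U\rd|\gamma|=\|\nu_c\|$. By Fubini's theorem and Step~1, $u\in L^1(|\nu|)$ and
\begin{equation}\label{eq:u}
\int u\rd\omega=\nu_c(\R^d),\qquad\int u\rd\nu=\int\Phi\rd\gamma\leq0.
\end{equation}
Consider the kernel
$$\frac{|x-z|^{-s}+|y-z|^{-s}}{|x-y|^s}-\frac1{|x-z|^s|y-z|^s}=\frac{|x-z|^s+|y-z|^s-|x-y|^s}{|x-z|^s\,|y-z|^s}\cdot\frac1{|x-y|^s}.$$
Both terms on the left are $|\gamma|\otimes|\gamma|$-integrable for $\omega$-almost every $z$. For the first one, this is because its integral against $|\gamma|\otimes|\gamma|\otimes\omega$ is at most $2\|\nu_c\|/\eps$.

Since $s\leq2$, the numerator on the right is a positive semi-definite kernel in $(x,y)$, by Schoenberg's theorem~\cite{Schoenberg}. The last factor is the increasing limit of the positive semi-definite kernels $(|x-y|^2+h^2)^{-s/2}$ as $h\to0$. By Schur's theorem and dominated convergence, the integral against $\gamma\otimes\gamma$ is non-negative. Integrating it in $z$ against $\omega$ and using~\eqref{eq:u}, we obtain
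$$\int u^2\rd\omega\leq\iint\frac{U(x)+U(y)}{|x-y|^s}\rd\gamma(x)\rd\gamma(y)=2\int u\rd\nu_c\leq-2\int u\rd\nu_a.$$
Let $\chi=\sigma$ on the atoms and $\chi=0$ elsewhere. Then $\int(u+\chi)^2\rd\omega\leq\|\nu_a\|$, while $\int(u+\chi)\rd\omega=\nu(\R^d)$. Hence $\nu(\R^d)^2\leq\|\omega\|\,\|\nu_a\|$, and we let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sublinear}]
Let $\cA_\eps$ be the set of finitely supported signed measures $\nu$ on $B(0,1)$ such that $\|\nu\|\leq1$, all charges are at most $\eps$ in absolute value, and $W_\nu(S)\leq\eps$ for all $S$. Define
$$\beta:=\lim_{\eps\to0}\ \sup_{\nu\in\cA_\eps}|\nu(\R^d)|.$$
The systems of Lemma~\ref{lem:reduction}$(i)$ have at most $CN$ points. After a dilation and a division by $CN$, they belong to $\cA_{1/(CN)}$. It thus suffices to show that $\beta=0$.

Assume $\beta>0$, and take $\nu_k\in\cA_{\eps_k}$ with $\eps_k\to0$ and $\nu_k(\R^d)\to\beta$. Dividing by $\|\nu_k\|$, we may assume $\|\nu_k\|=1$. Fix $0<\theta<\beta/2$, to be chosen in Step~4. Take a smallest ball of $|\nu_k|$-mass at least $1-\theta$. Its radius $R_k$ lies in $(0,1]$ for large $k$. We translate and dilate it to the unit ball, and keep the name $\nu_k$. Now $\nu_k$ is supported in $B(0,D_k)$ with $D_k=3/R_k$, and
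\begin{equation}\label{eq:almost}
W_{\nu_k}(S)\leq\eps_kR_k^s\leq\eps_k\qquad\text{for all }S.
\end{equation}
Along a subsequence, $\nu_k\to\nu$ and $|\nu_k|\to\mu$ vaguely, with $|\nu|\leq\mu$. The mass lost at infinity is $b:=1-\|\mu\|\in[0,\theta]$.

\medskip

\emph{Step 1: The limit $\nu$ is weakly bound.} Fix $z$ and $\ell$. Let $E_k$ and $E$ be the exceptional sets of Lemma~\ref{lem:spheres} for $(|\nu_k|,|\nu_k|)$ and $(\mu,\mu)$. The set $E\cup\liminf_kE_k$ has measure at most $2\ell$. Take $t$ outside it, with $\mu(\partial B(z,t))=0$. Along a subsequence, replacing the kernel by $\max(|x-y|,\eta)^{-s}$ changes $W_{\nu_k}(B(z,t))$ and $W_\nu(B(z,t))$ by $O(\eta^{2-s})$, uniformly in $k$. The truncated integrals converge. So $W_\nu(B(z,t))\leq0$ by~\eqref{eq:almost}, and we let $\ell\to0$.

\medskip

\emph{Step 2: We have $|\nu(\{z\})|\leq\beta\mu(\{z\})$ for all $z$.} Assume $\mu(\{z\})>0$. By a diagonal argument, there are $r_k'\to0$ and $r_k=o(r'_k)$ such that the $|\nu_k|$-masses of $B(z,r_k)$ and $B(z,r_k')$ both tend to $\mu(\{z\})$, and $\nu_k(B(z,r_k))\to\nu(\{z\})$.

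Apply Lemma~\ref{lem:spheres} with $\ell=r_k/2$ to $|\nu_k|$ and its restriction to the shell between these balls. We find $t_k\in(r_k,2r_k)$ such that $B_k=B(z,t_k)$ satisfies
$$W_{|\nu_k|}(B_k)\leq o(r_k^{-s})+(r_k'-2r_k)^{-s}=o(t_k^{-s}).$$
The restriction of $\nu_k$ to $B_k$ therefore has $W(S)\leq\eps_k+o(t_k^{-s})$, uniformly in $S$. Once rescaled to the unit ball and divided by its total variation, it belongs to $\cA_{o(1)}$. The claim follows from the definition of $\beta$.

Together with Lemma~\ref{lem:atoms}, this gives
\begin{equation}\label{eq:Z}
Z:=\nu(\R^d)\leq\sum_z|\nu(\{z\})|\leq\beta\sum_z\mu(\{z\})\leq\beta(1-b).
\end{equation}

\medskip

\emph{Step 3: The case $b=0$.} The convergence is then tight, so $Z=\beta$ and there is equality throughout~\eqref{eq:Z}. Hence $\mu$ is purely atomic and $\nu=\beta\mu$. There are at least two atoms, since otherwise a ball of radius $1/2$ would have $|\nu_k|$-mass at least $1-\theta$ for large $k$. But then $W_\nu(B(z,t))>0$ for an atom $z$ and all small $t$, which contradicts Step~1.

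\medskip

\emph{Step 4: The case $b>0$.} We have $Z\geq\beta-b\geq\beta/2$, and the escaping charge is $\beta-Z\geq\beta b$ by~\eqref{eq:Z}. We show that the repulsion between these two charges contradicts~\eqref{eq:almost}.

Choose $r_k\to\infty$ so slowly that the $|\nu_k|$-masses of $B(0,r_k)$ and $B(0,r_k^3)$ both tend to $1-b$, and $\nu_k(B(0,r_k))\to Z$. Split $\nu_k=\nu_k^{\rm in}+\nu_k^{\rm out}$ at the radius $r_k$. Fix $1<\lambda<2$ with $\lambda^s-1\leq\beta^2/4$.

For each integer $j$ with $r_k^2\leq\lambda^j\leq D_k$, apply Lemma~\ref{lem:spheres} with $z=0$ and $\ell=(\lambda-1)\lambda^j/2$ to two copies of the restriction of $|\nu_k^{\rm out}|$ to the shell $A_j=\{\lambda^j/2\leq|x|\leq4\lambda^j\}$. This provides a good radius $t_j\in(\lambda^j,\lambda^{j+1})$. Set
$$p_j=\lambda^{(j+1)s}-\lambda^{js},\qquad f(y)=\sum_{j:\,t_j<|y|}p_j.$$
Then $f(y)\leq\lambda^s|y|^s$ everywhere, $f=0$ on $B(0,r_k^2)$, and $f(y)\geq(\lambda^{-s}-o(1))|y|^s$ for $r_k^3\leq|y|\leq D_k$. Since $\sum_jp_j\leq(2D_k)^s$, the bound~\eqref{eq:almost} gives
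\begin{equation}\label{eq:sum}
\sum_jp_jW_{\nu_k}(B(0,t_j))\leq6^s\eps_k.
\end{equation}
On the left side, the interaction between $\nu_k^{\rm in}$ and $\nu_k^{\rm out}$ is
$$\iint\frac{f(y)}{|x-y|^s}\rd\nu_k^{\rm in}(x)\rd\nu_k^{\rm out}(y)\geq Z(\beta-Z)-(\lambda^s-1)b-o(1)\geq\frac{\beta^2}4b-o(1),$$
because $|x-y|=(1+o(1))|y|$ wherever $f(y)\neq0$.

It remains to bound the interaction of $\nu_k^{\rm out}$ with itself. If $|x|\leq t_j<|y|$, then either $x,y\in A_j$ or $|x-y|\geq|y|/2$. The shells have bounded overlap. By the choice of $t_j$ and the upper bound on $f$, this interaction is at most
$$C\sum_j|\nu_k^{\rm out}|(A_j)^2+(2\lambda)^s\|\nu_k^{\rm out}\|^2\leq C'b^2+o(1)$$
in absolute value, where $C'$ depends only on $\lambda$ and $s$. Passing to the limit in~\eqref{eq:sum}, we get $\beta^2/4\leq C'b\leq C'\theta$. This is false if $\theta$ was chosen below $\beta^2/(4C')$. Hence $\beta=0$.
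\end{proof}

\begin{thebibliography}{99}

\bibitem{Astala} K. Astala, \emph{Area distortion of quasiconformal mappings}, Acta Math. 173 (1994), 37--60.

\bibitem{Ayers} P. W. Ayers, \emph{Energy is not a convex function of particle number for $r^{-k}$ interparticle potentials with $k>\log_34$}, J. Chem. Phys. 160 (2024), 044110.

\bibitem{BDG} G. Buttazzo, L. De Pascale and P. Gori-Giorgi, \emph{Optimal-transport formulation of electronic density-functional theory}, Phys. Rev. A 85 (2012), 062502.

\bibitem{CFK} C. Cotar, G. Friesecke and C. Kl\"uppelberg, \emph{Density functional theory and optimal transportation with Coulomb cost}, Comm. Pure Appl. Math. 66 (2013), 548--599.

\bibitem{Csirik} M. A. Csirik, \emph{Quantum grand-canonical optimal transport}, arXiv:2612.48058.

\bibitem{DLN} S. Di Marino, M. Lewin and L. Nenna, \emph{Grand-canonical optimal transport}, Arch. Ration. Mech. Anal. 249 (2025); arXiv:2201.06859.

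\bibitem{DLN2} S. Di Marino, M. Lewin and L. Nenna, \emph{Ground state energy is not always convex in the number of electrons}, J. Phys. Chem. A 128 (2024), 10697--10706.

\bibitem{FKN} R. L. Frank, R. Killip and P. T. Nam, \emph{Nonexistence of large nuclei in the liquid drop model}, Lett. Math. Phys. 106 (2016), 1033--1036.

\bibitem{FNV} R. L. Frank, P. T. Nam and H. Van Den Bosch, \emph{The ionization conjecture in Thomas--Fermi--Dirac--von Weizs\"acker theory}, Comm. Pure Appl. Math. 71 (2018), 577--614.

\bibitem{Hubbard} J. Hubbard, \emph{Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts}, Phys. Rev. B 17 (1978), 494--505.

\bibitem{Jerrard} R. L. Jerrard, \emph{Lower bounds for generalized Ginzburg--Landau functionals}, SIAM J. Math. Anal. 30 (1999), 721--746.

\bibitem{Lieb83} E. H. Lieb, \emph{Density functionals for Coulomb systems}, Int. J. Quantum Chem. 24 (1983), 243--277.

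\bibitem{Lieb84} E. H. Lieb, \emph{Bound on the maximum negative ionization of atoms and molecules}, Phys. Rev. A 29 (1984), 3018--3028.

\bibitem{Lions} P.-L. Lions, \emph{The concentration-compactness principle in the calculus of variations. The locally compact case, part 1}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 1 (1984), 109--145.

\bibitem{Mattila} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{Sandier} E. Sandier, \emph{Lower bounds for the energy of unit vector fields and applications}, J. Funct. Anal. 152 (1998), 379--403.

\bibitem{Schoenberg} I. J. Schoenberg, \emph{Metric spaces and positive definite functions}, Trans. Amer. Math. Soc. 44 (1938), 522--536.

\end{thebibliography}

\end{document}
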